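# Simplifying the Spurious-Feature Bound for Adversarial Training with Structured Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier trained by gradient descent keeps using a spurious feature long after the invariant features separate the data. Wang, Wang, Zhu and Wang (NeurIPS 2022) state a lower bound of order $1/\ln t$ on this reliance for their adversarial training methods MAT and LDAT, assuming that the normalized perturbation $\epsilon$ is close to $0$. Their argument imports an implicit-bias theorem and integrates a nonlinear differential inequality. We give a short, self-contained proof that needs neither. It yields a stronger bound with an optimal constant, whether the perturbation is frozen or re-optimized during training. We also determine how close to $0$ the perturbation must be. For a spurious correlation of strength $p$, the threshold is $|\epsilon|=p-\frac12$. For nonzero perturbations at or beyond this threshold, the stated bound can fail.

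## 1 Introduction

Features such as the background of an image may predict the label in the training domains and stop doing so at test time. Reliance on these spurious features is a basic obstacle to out-of-distribution (OOD) generalization. Nagarajan et al. [2] showed that it fades very slowly under ordinary training. For a linear classifier, the ratio of the spurious output to the invariant output decays only like $1/\ln t$.

Wang et al. [1] proposed two forms of adversarial training (AT), called MAT and LDAT, in which the samples of a domain share a perturbation. Their main theorem, Theorem 4.1 of [1], extends the lower bound of [2] to these methods. Its proof takes the growth of the invariant weight from [2, 3]. It then bounds the spurious weight from above, substitutes that bound into the dynamics, integrates in closed form, and differentiates the resulting formula twice.

Most of this work can be avoided, because the formula in the theorem is dominated by half the log-odds of the spurious correlation. It is therefore enough to know in which direction the spurious weight moves, and that it does not stall. Our contributions are as follows:

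- We prove both assertions of the theorem of [1] from first principles, in about a page. The proof gives an explicit constant, which is attained.
- We quantify the hypothesis that $\epsilon$ is close to $0$, which [1] leaves unspecified. A counterexample shows that our threshold cannot be raised. In particular, the theorem is false if the smallness of $\epsilon$ is read as uniform in $p$.

## 2 Related Work

**Spurious Features under Gradient Training.** The closest works are [1] and its unperturbed model [2]. We know of no other proof of the perturbed bound. Both papers use the sign of the drift to bound the spurious weight from above, and we use the same observation from below. Park et al. [4, Proposition 1] identify half the log-odds as the limiting spurious weight in an unperturbed linear model. LaBonte and Muthukumar [5] study related dynamics in two-layer networks. Our threshold compares the perturbation radius with the feature–label correlation, as Tsipras et al. [6] do for sample-wise AT. A two-stage proxy for AT with spurious features is analyzed in [7].

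**Margin Arguments for the Exponential Loss.** Comparing the growth of the weights with the decrease of the logarithm of the loss is a standard device [8, 9]. The lower bound on the gradient that it requires appears for sample-wise AT in Li et al. [10]. Differentiating a maximum at a maximizer goes back to Danskin [11]. We prove the few lines that we need, so no result of these papers is assumed.

## 3 Weakness of the Existing Analysis

### 3.1 Preliminaries

**The OOD Task.** We use the setting of [1], writing the subscripts $c$ and $s$ for its $inv$ and $sp$. The finite dataset $\mathcal S$ consists of inputs $x=(x_c,x_s)\in\mathbb R^d\times\{\pm\beta\}$ with labels $y=\pm1$. Write $yx_s=\sigma\beta$, where the sign $\sigma$ equals $+1$ on a fraction $p\in[\frac12,1)$ of the data. The invariant features $x_c$ separate the labels linearly. The pair $(x_c,y)$ has the same empirical law $\mathcal D_{inv}$ for both values of $\sigma$. The *four-point task* is the case $d=1$, $x_c=y$.

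Let $\hat w$ be the vector of least norm with $y\hat w\cdot x\ge1$ on $\mathcal S$. Each $(x_c,y)$ occurs with both signs $\sigma$, so these constraints read $y\hat w_c\cdot x_c\ge1+\beta|\hat w_s|$. Hence $\hat w_s=0$. Put
$$
\gamma=1/\|\hat w\|,\qquad M=\max_{\mathcal S}\,y\hat w\cdot x,\qquad X=\max_{\mathcal S}\|x_c\|.
$$
When $d=1$, we have $X=\gamma M$.

**Adversarial Training.** A perturbation of radius $\rho$ is a random vector $\Delta=(\delta_c,\delta)$ with $\|\delta_c\|\le\rho$ and $|\delta|\le\rho$, such that $(x_c,y,\Delta)$ is independent of $\sigma$. With $z=y(x+\Delta)$, the exponential loss is
$$
L_\Delta(w)=\mathbb E\,e^{-w\cdot z}
=\mathbb E\Big[e^{-yw_c\cdot(x_c+\delta_c)}\big(pe^{-(\beta+\delta y)w_s}+(1-p)e^{(\beta-\delta y)w_s}\big)\Big].\tag{1}
$$
For $d=1$ and $\delta_c=\delta$, this is exactly the MAT/LDAT loss in Appendix A of [1].

Fix any nonempty family $\mathcal A$ of such perturbations. A *training trajectory* is a locally Lipschitz curve with $w(0)=0$ such that, for almost every $t$,
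$$
\dot w(t)=-\nabla L_{\Delta_t}(w(t)),\qquad \Delta_t\in\operatorname*{argmax}_{\Delta\in\mathcal A}L_\Delta(w(t)).\tag{2}
$$
MAT and LDAT differ only in the choice of $\mathcal A$. A one-element family gives the frozen perturbation with which [1] computes. The reliance on the spurious feature at a point $x$ is
$$
R_x(t)=\frac{\beta w_s(t)}{|w_c(t)\cdot x_c|},
$$
where a positive number divided by $0$ is read as $+\infty$.

**The Theorem of Wang et al.** Define $\epsilon=\delta y/(2\beta)$ and $K=2(2M(1+\delta)-1)$. Set
$$
c_1=\frac K{(\beta+\delta y)^2},\qquad
c_2=\frac K{(\beta+\delta y)^{3/2-\epsilon}(\beta-\delta y)^{1/2+\epsilon}},\qquad
q=p^{1/2-\epsilon}(1-p)^{1/2+\epsilon},
$$
$$
B(p)=\mathbb E\Big[\frac1{\beta+\delta y}\ln\frac{c_1+p}{c_2+q}\Big].
$$
As in the proof in [1], we assume throughout that $\rho<\beta$ and $K>0$. The latter is automatic when $\rho<\frac12$.

The theorem makes two assertions. First, for $\epsilon$ close to $0$ and every $(x,y)\in\mathcal S$,
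$$
R_x(t)\ge\Omega\Big(\frac{B(p)}{M\ln(1+t)}\Big)\qquad\text{as }t\to\infty.\tag{3}
$$
Second, the expression $B(p)$ is not monotonically increasing in $p$ if
$$
2\epsilon c_1+c_2+\tfrac34+\tfrac32\epsilon<0.\tag{4}
$$

### 3.2 Weakness of the Bound for Large Perturbations

The proof in [1] appears to need only $|\delta|<\beta$ and $K>0$, but two of its steps fail in that generality. It uses as an upper bound on $w_s$ a number that depends on the random variable $\delta y$ and may be negative. It also replaces $(1+p/c_1)/(1+q/c_2)$ by $(c_1+p)/(c_2+q)$, although $c_1\ne c_2$ when $\delta\ne0$.

The next example shows that a further restriction is necessary. Here and below,
$$
\lambda=\tfrac12\ln\frac p{1-p}=\operatorname{artanh}(2p-1),\qquad \alpha=\operatorname{artanh}(\rho/\beta).
$$

**Proposition 3.1.** *Consider the four-point task with balanced labels. Let one scalar $\delta\in[-\rho,\rho]$ be added to both coordinates of every sample, where $0<\rho<\min\{1,\beta\}$. Then $\delta=\rho$ is optimal at every $w$, and the corresponding trajectory satisfies*
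$$
\lim_{t\to\infty}R_x(t)\ln(1+t)=(1-\rho)(\lambda-\alpha).
$$
*If $\rho\ge(2p-1)\beta$, this limit is at most $0$ while $B(p)>0$. Hence (3) fails for every positive implied constant.*

The proof is in Appendix B. For $\beta\le1$, the example covers every nonzero $|\epsilon|$ in $[p-\frac12,\frac12)$. Thus "close to $0$" must entail $|\epsilon|<p-\frac12$, apart from the trivial case $p=\frac12$, $\rho=0$, in which $w_s\equiv0$ and $B=0$.

## 4 The Proposed Analysis

We prove the theorem right up to this threshold. Appendix A contains the formal statement and the complete proof.

**Theorem 4.1 (informal).** *Suppose that $|\epsilon|$ stays below $p-\frac12$ and that the radius $\rho$ is below the margin $\gamma$. Then*
$$
R_x(t)\ge\frac{(\gamma-\rho)(\lambda-\alpha)-o(1)}{X\ln(1+t)},
$$
*and this implies (3). Moreover, $B(p)$ is not monotonically increasing under (4).*

Three observations give the inequality.

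1. The gradient is comparable to the loss. Hence the weights are $O(\ln t)$, and the loss has infinite integral over time.
2. Below the level $\lambda-\alpha$, the quantity $\beta w_s$ is pushed upward at a rate proportional to the loss. It must therefore approach or exceed that level.
3. The fraction $(c_1+p)/(c_2+q)$ lies between $c_1/c_2$ and $p/q$. This gives $\beta B\le\lambda$.

The condition $\rho<\gamma$ keeps the perturbed data separable, which [1] uses implicitly when it invokes [3]. Appendix C shows that this condition can be dropped in the scalar model of [1]. It also treats the variant in which each background has its own perturbation.

**Remark.** The second assertion is a property of the formula $B$ and should not be read as a property of the classifier. In Proposition 3.1, the perturbation lowers the limit of $\beta w_s$ from $\lambda$ to $\lambda-\alpha$, and this limit still increases with $p$.

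## 5 Conclusion

The lower bound for MAT and LDAT follows from a margin estimate, the sign of one derivative, and an inequality between fractions. No implicit-bias theorem or explicit solution of the dynamics is needed. The same argument gives the optimal asymptotic constant and shows that the perturbation must be smaller than the feature–label correlation $\mathbb E[yx_s]=(2p-1)\beta$.

## A Proof of Theorem 4.1

**Theorem 4.1 (formal).** *In the setting of Section 3.1, the following hold.*

*(a) Let $\rho<\min\{\gamma,(2p-1)\beta\}$. For every training trajectory and every $(x,y)\in\mathcal S$,*
$$
\liminf_{t\to\infty}R_x(t)\ln(1+t)\ \ge\ \frac{(\gamma-\rho)(\lambda-\alpha)}X\ >\ 0.
$$
*Moreover, $\beta B(p)\le\lambda$ for every $\Delta\in\mathcal A$. Consequently, for any $\kappa$ with $0<\kappa<(1-\frac\rho\gamma)(1-\frac\alpha\lambda)\frac{\gamma M}X$ and all large $t$,*
$$
R_x(t)\ \ge\ \frac{\kappa\lambda}{M\ln(1+t)}\ \ge\ \kappa\beta\,\frac{B(p)}{M\ln(1+t)}.\tag{5}
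$$

*(b) Let $\rho<\beta$. Wherever (4) holds, the integrand of $B$ has negative derivative at $p=\frac12$. If (4) holds almost surely, then $B'(\frac12)<0$, so $B$ is not monotonically increasing on $[\frac12,1)$.*

*Proof.* Let $\ell(t)=\sup_{\Delta\in\mathcal A}L_\Delta(w(t))$. This function is locally Lipschitz, and $\ell(0)=1$. All differential relations below hold for almost every $t$.

Write $\langle f\rangle=\mathbb E[fe^{-w\cdot z}]/\ell$ for the loss-weighted average, taken with $\Delta=\Delta_t$. Then (2) says that $\dot w=\ell\langle z\rangle$. We also have $\dot\ell=-\|\dot w\|^2$. Indeed, the function $\tau\mapsto\ell(\tau)-L_{\Delta_t}(w(\tau))$ is nonnegative and vanishes at $\tau=t$, so its derivative there is zero.

**Proof of the upper bound on $w_c$.** Put $g=\gamma-\rho$ and $D=X+\beta+2\rho$. Every $z$ has norm at most $D$ and has component at least $g$ along the unit vector $\gamma\hat w$. The same is true of the average $\langle z\rangle$, so $g\ell\le\|\dot w\|\le D\ell$. Therefore
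$$
\Big(\frac1\ell\Big)'=\frac{\|\dot w\|^2}{\ell^2}\in[g^2,D^2],\qquad
\Big(\ln\frac1\ell\Big)'=\frac{\|\dot w\|^2}\ell\ge g\|\dot w\|.
$$
Integrating from $0$ gives
$$
g\|w(t)\|\ \le\ \ln\frac1{\ell(t)}\ \le\ \ln(1+D^2t).\tag{6}
$$
In particular, $\ell(t)\ge1/(1+D^2t)$, so $\int_0^\infty\ell\,dt=\infty$.

**Proof of the lower bound on $w_s$.** Put $s=\beta w_s$ and $r=\delta y/\beta=2\epsilon$, so that $|r|\le\tanh\alpha$. The weight $e^{-w\cdot z}$ equals $e^{-\sigma s}$ times a factor independent of $\sigma$. Hence
$$
\langle\sigma\rangle=\frac{pe^{-s}-(1-p)e^s}{pe^{-s}+(1-p)e^s}=\tanh(\lambda-s).
$$
Since $z_s=\beta(\sigma+r)$, we obtain
$$
\dot s=\beta^2\ell\,\big(\tanh(\lambda-s)+\langle r\rangle\big).\tag{7}
$$
Fix $a<\lambda-\alpha$. Whenever $s\le a$, we have $\dot s\ge m\ell$, where $m=\beta^2(\tanh(\lambda-a)-\tanh\alpha)>0$. As $\int_0^\infty\ell\,dt=\infty$, there is a time at which $s\ge a$. The same inequality prevents $s$ from falling below $a$ afterwards. Thus
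$$
\liminf_{t\to\infty}\beta w_s(t)\ge\lambda-\alpha.\tag{8}
$$
The right side is positive because $\rho/\beta<2p-1$. By (6), $|w_c\cdot x_c|\le(X/g)\ln(1+D^2t)$. Dividing proves the first claim of (a).

**Proof of the upper bound on $B$.** Since $r\ge-(2p-1)$,
$$
\frac{c_1}{c_2}=\Big(\frac{1-r}{1+r}\Big)^{\frac{1+r}2}\le\Big(\frac p{1-p}\Big)^{\frac{1+r}2}=\frac pq=e^{(1+r)\lambda}.\tag{9}
$$
Hence $c_1+p\le e^{(1+r)\lambda}(c_2+q)$, and
$$
\beta B=\mathbb E\Big[\frac1{1+r}\ln\frac{c_1+p}{c_2+q}\Big]\le\lambda.
$$
Together with the first claim, this gives (5).

**Proof of non-monotonicity.** At $p=\frac12$ we have $q=\frac12$ and $dq/dp=-2\epsilon$. Therefore
$$
\frac d{dp}\ln\frac{c_1+p}{c_2+q}\,\Big|_{p=1/2}
=\frac{2\epsilon c_1+c_2+\frac12+\epsilon}{(c_1+\frac12)(c_2+\frac12)}.
$$
Since $\epsilon>-\frac12$, we have $\frac12+\epsilon<\frac34+\frac32\epsilon$, so (4) makes the numerator negative. The derivative of the integrand is uniformly bounded near $p=\frac12$, so we may differentiate under the expectation. This proves (b). ∎

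**Remark.** The implied constant in the argument of [1] corresponds to $\kappa=\frac12$. For $d=1$, this value is admissible whenever $\rho\le\frac14\min\{\gamma,(2p-1)\beta\}$. Indeed, convexity of $\operatorname{artanh}$ gives $\alpha\le\lambda/4$, so the upper limit for $\kappa$ is at least $\frac9{16}$. In Proposition 3.1 we have $\gamma=X=1$, so the first inequality of (a) is attained.

## B Proof of Proposition 3.1

**Proof of the limit.** With $s=\beta w_s$, the loss (1) becomes
$$
L_\delta(w)=e^{-w_c}\cosh\big(\delta(w_c+w_s)\big)\big(pe^{-s}+(1-p)e^s\big).\tag{10}
$$
Thus $\delta=\rho$ is always optimal. The derivations of (6) and (7) did not use $\rho<(2p-1)\beta$, so they apply here with $g=1-\rho$.

By (7), $s$ increases below $\lambda-\alpha$ and decreases above $\lambda+\alpha$, so it is bounded. Also $\dot w_c\ge g\ell$, so $w_c\to\infty$. Now (10) gives $\ln(1/\ell)=(1-\rho)w_c+O(1)$. Since $(1/\ell)'\in[g^2,D^2]$, it follows that $(1-\rho)w_c=\ln t+O(1)$.

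Furthermore,
$$
\langle r\rangle=-\frac\rho\beta\tanh\big(\rho(w_c+w_s)\big)\longrightarrow-\tanh\alpha.
$$
Fix $a>\lambda-\alpha$. For large $t$, equation (7) shows that $\dot s$ is at most a fixed negative multiple of $\ell$ whenever $s\ge a$. The argument for (8), applied from both sides, gives $s\to\lambda-\alpha$. This proves the stated limit.

**Proof that $B>0$.** Suppose that $\alpha\ge\lambda$. The variable $r$ takes the values $\pm b$ with equal probability, where $b=\tanh\alpha>0$. The constant $K=2+4\rho$ is the same for both values. The equalities in (9) give
$$
\frac{c_1}{c_2}=e^{-(1+r)\operatorname{artanh}r},\qquad
\frac q{c_2}=\frac p{c_1}\,e^{-(1+r)(\lambda+\operatorname{artanh}r)}.
$$
Consequently,
$$
\frac1{1+r}\ln\frac{c_1+p}{c_2+q}
=-\operatorname{artanh}r+\frac1{1+r}\ln\frac{1+p/c_1}{1+q/c_2}
=-\operatorname{artanh}r+\int_0^{\lambda+\operatorname{artanh}r}\phi_r(u)\,du,
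$$
where
$$
\phi_r(u)=\Big(1+\frac{Ke^{(1+r)u}}{p\beta^2(1+r)^2}\Big)^{-1}>0.
$$
The terms $-\operatorname{artanh}r$ cancel on averaging, so
$$
2\beta B=\int_0^{\alpha+\lambda}\phi_b(u)\,du-\int_0^{\alpha-\lambda}\phi_{-b}(-u)\,du.
$$
The inequality $\phi_b(u)>\phi_{-b}(-u)$ is equivalent to $e^{2u}<\big(\frac{1+b}{1-b}\big)^2=e^{4\alpha}$. It therefore holds on $[0,\alpha]$. Since $\alpha-\lambda\le\alpha\le\alpha+\lambda$ and $\alpha>0$, we conclude that $B>0$. ∎

## C Supplementary Results

None of the following is needed for Theorem 4.1.

### C.1 Removing the Margin Condition

Let $d=1$, and suppose that $\delta_c=\delta$ takes values in a fixed finite set. This covers frozen domain-wise perturbations and optimal ones chosen from $\{\pm\rho\}$. Then (3) holds under the single condition $\rho<(2p-1)\beta$.

To see this, note that the bounds $\ell\ge1/(1+D^2t)$, (8) and $\beta B\le\lambda$ did not use $\rho<\gamma$. Also, (7) keeps $w_s$ bounded. Let $\mu$ be the least nonzero value of $|z_c|$; if there is none, then $w_c\equiv0$. In
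$$
\frac d{dt}|w_c|=\mathbb E\big[\operatorname{sgn}(w_c)\,z_c\,e^{-w_cz_c-w_sz_s}\big],
$$
the terms with $w_cz_c\le0$ are nonpositive, and the others are at most $Ce^{-\mu|w_c|}$ for a constant $C$. Hence $|w_c|\le\mu^{-1}\ln(1+C\mu t)$, which replaces (6).

### C.2 The Constant in Higher Dimension

For any $d$ and any dataset with $p>\frac12$, inequality (5) holds with $\kappa=\frac12$ once $\rho$ is small enough.

Let $T=\ln(1/\ell)$, which equals $\ln t+O(1)$. By (6), $\|w_c/T\|\le1/g$. Consider a point $(x_c,y)$ of $\mathcal D_{inv}$-mass $\pi>0$. One of the two signs $\sigma$ makes $w_sz_s\le0$, so
$$
\ell\ge\pi(1-p)\exp\big(-yw_c\cdot x_c-\rho\|w_c\|\big).
$$
Thus every limit point of $w_c/T$ lies in the set
$$
\Big\{v:\ \|v\|\le\frac1{\gamma-\rho},\quad \min_{\mathcal S}\,yv\cdot x_c\ge1-\frac\rho{\gamma-\rho}\Big\}.
$$
As $\rho\downarrow0$, these compact sets decrease to $\{\hat w_c\}$, because the least-norm separator is unique. For small $\rho$ we therefore have $\limsup|w_c\cdot x_c|/\ln t\le\frac54M$ and $\alpha\le\lambda/4$. By (8), $\liminf R_x(t)\ln(1+t)\ge\frac35\lambda/M$, which suffices.

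### C.3 One Perturbation for Each Background

In the four-point task, one may treat the backgrounds $x_s=\pm\beta$ as two domains, each with its own re-optimized scalar $\delta\in[-\rho,\rho]$. The loss then need not have the form (1) used in [1], but Theorem 4.1(a) still holds.

Independence from $\sigma$ was used only to derive (7). Put $V=w_c+w_s$. If $V=0$, the weights $e^{-w\cdot z}$ do not involve $\delta$, and (7) remains true. If $V\ne0$, strict convexity forces both perturbations into $\{\pm\rho\}$. When they are equal, (7) again holds.

When they are opposite, $\delta y=\theta\sigma$ with $\theta=\pm\rho$, and the loss is
$$
2\sqrt{p(1-p)}\,e^{-w_c}\cosh(\lambda-s-\theta V).
$$
For $s<\lambda$, optimality of $\theta$ against $-\theta$ gives $\theta V\le0$. Hence
$$
\dot s=\beta(\beta+\theta)\,\ell\tanh(\lambda-s-\theta V)\ge\beta(\beta-\rho)\,\ell\tanh(\lambda-s).
$$
In every case, for each $a<\lambda-\alpha$, the derivative $\dot s$ is at least a fixed positive multiple of $\ell$ whenever $s\le a$. This is all that the proof of (8) requires.
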